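# Merge Avoidance Across Layers of Transactions: Two Tight Lower Bounds under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Merge avoidance protects cryptocurrency users by moving funds without combining coins. Simoes, Ferreira, Menasche and Campos showed that doing so optimally is NP-hard for one transaction, and left multiple layers of transactions for future work. We study the problem of finding the fewest coins that pass unmerged through given layers. Assuming the Exponential Time Hypothesis (ETH), we show that in two extreme cases exhaustive search is optimal up to the constant in the exponent. For $k$ layers of only two values each, no algorithm runs in time $2^{o(k^2)}$. The same holds for finding a smallest set whose subset sums include $k$ given integers. For three layers of $n$ values, no algorithm runs in time $2^{o(n\log n)}$, although two layers take time $2^{O(n)}$. These bounds concern exact algorithms and amounts written in binary, and they allow any polynomial factor in the input length.

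## 1 Introduction

A transaction with several inputs suggests to an observer that those inputs have one owner. Merge avoidance removes this clue by replacing the transaction with several that have one input each. Each of them costs a fee, so one wants to cut the funds into as few coins as possible.

Suppose that Alice and Bob hold a total of $S$ between them, and that on day $i$ Alice must own $x_i$ and Bob the rest. They could issue one transaction per day, which spends both balances and creates two new ones. To avoid these merges, they can split $S$ into coins and hand over whole coins. Every $x_i$ must then be a sum of some of the coins.

Simoes et al. [1] prove that optimal merge avoidance is NP-hard for one transaction, and that a greedy algorithm handles a single target with change. They leave open how to treat several layers of transactions. We determine, under ETH, how far their hardness result can be strengthened for long chains of small transactions and for short chains of large ones (Table 1).

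| Instance | Upper bound | Lower bound |
|---|---|---|
| 2 layers of $n$ values | $2^{O(n)}$ | NP-hard [1, 2] |
| $k$ layers of 2 values | $2^{O(k^2)}$ | no $2^{o(k^2)}$ under ETH (Theorem 1) |
| 3 layers of $n$ values | $2^{O(n\log n)}$ | no $2^{o(n\log n)}$ under ETH (Theorem 2) |

*Table 1: Time for exact solution, omitting polynomial factors in the input length.*

**Prior art.** The layered problem coincides with *minimum common integer partition* [2], which has mainly been studied for its approximability [3]. With two values per layer it amounts to the *generating set* problem, which Collins et al. [4] proved NP-complete. Grigorjew et al. [5] used this to show that minimum flow decomposition is NP-hard on graphs of width two. Kloster et al. [6] decompose an acyclic flow into $M$ paths in time $2^{O(M^2)}$ times a polynomial. For neither integer partitions nor generating sets do we know an earlier lower bound that is superexponential in the number of input values.

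The work closest to our second result is by Sato, Wu and Yagiura [7]. Under ETH, they exclude time $2^{o(n\log n)}$ for an exact permutation sum problem, using modular arithmetic. The first half of our proof of Theorem 2 is of a similar kind. Our reductions also adapt two older devices: Chinese remaindering in hardness proofs [8], and the grouping of a sparse instance by greedy coloring [9].

**Contributions.** We prove two lower bounds, both assuming ETH.

***Two-output transactions need a quadratic exponent:*** we encode a formula of size $N$ in only $O(\sqrt N)$ amounts. The exponent in the lower bound is therefore quadratic in the *number of integers in the input*. As a consequence, minimum flow decomposition on $m$ edges has no $2^{o(m^2)}$ algorithm, even at width two.

***A second transaction makes the problem superexponential:*** the single-exponential running time available for one transaction cannot be achieved for two consecutive ones.

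## 2 Layered Merge Avoidance

We consider a chain of transactions, each spending all the outputs of the previous one. As in [1], fees are ignored. Coins are never merged, so we may assume that all splitting happens at the start.

**Definition 1 (Layered merge avoidance).** The input consists of an integer $M$ and $k$ *layers*. Each layer is a list of at most $n$ positive integers, and all layers have the same sum $S$. A *coin set* is a multiset of positive integers that, for every layer, can be divided into groups whose sums are the values of that layer. The question is whether there is a coin set with at most $M$ coins.

For $k=2$ this is multi-target merge avoidance [1], with one coin for each single-input transaction. In that case the optimum is the number of values minus the largest number of parts into which they can be divided, each part having equal input and output totals. Dynamic programming over subsets finds it in time $2^{O(n)}L^{O(1)}$. Throughout, $L$ is the input length in bits.

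In general $kn$ coins suffice: cut $[0,S]$ at all prefix sums of all layers. For $M\le kn$, try the at most $n^{kM}$ assignments of coins to values. Each leaves an integer program in $M$ variables, which is solvable in time $M^{O(M)}L^{O(1)}$ [10]. This gives the remaining upper bounds in Table 1.

### Tools for the Reductions

We write $\sigma(F)$ for the sum of a multiset $F$, $\|\cdot\|$ for the maximum norm, and $\operatorname{col}(A)$ for the real column space of $A$. Logarithms are binary, and $N$ is always sufficiently large.

By the sparsification lemma [11], ETH implies that 3SAT has no algorithm whose running time is subexponential in the number of variables plus clauses. Give every occurrence of a variable its own copy, and link consecutive copies by equalities. Replace each clause by $\ell_1+\ell_2+\ell_3+y+y'=3$, where $y,y'$ are new 0/1 variables and a negated literal is written $1-x$.

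The result is a *sparse system*. A sparse system of size $N$ has at most $N$ linear equations in at most $N$ variables from $\{0,1\}$. Each equation contains at most 5 variables, and each variable occurs in at most 3 equations. On every assignment, the two sides of an equation are integers that differ by at most 3. Under ETH, solvability of sparse systems cannot be decided in time $2^{o(N)}$.

If $\rho_0,\dots,\rho_{h-1}$ are integers in $[-3,3]$, then $|\sum_i4^i\rho_i|<4^h$, and the sum vanishes only if all $\rho_i$ do. Hence:

> **(P)** For any prime $p>4^h$, any $h$ such equations are equivalent to one linear congruence modulo $p$.

The first lemma turns many congruences into one equation.

**Lemma 1.** *Let $p_1,\dots,p_m$ be distinct primes with product $Q\le2^b$. Put $\beta=4^b$, write $[v]=\sum_{r=0}^{D-1}v_r\beta^r$ for $v\in\mathbb Z^D$, and let $\kappa=[(2^{b-1},\dots,2^{b-1})]$. Suppose that $v^1,\dots,v^m\in\mathbb Z^D$ satisfy $\sum_\ell\|v^\ell\|<2^{b-1}$. Then $v^\ell\equiv0\pmod{p_\ell}$ for every $\ell$ if and only if*
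$$\sum_\ell\frac{[v^\ell]}{p_\ell}+[g]=\kappa\quad\text{for some }g\in\{0,\dots,2^b-1\}^D.\tag{1}$$

*Proof.* Let $u=\sum_\ell v^\ell/p_\ell$. Reducing $Qu$ modulo each $p_\ell$ shows that the congruences hold exactly when $u$ is integral. If it is, take $g=2^{b-1}\mathbf 1-u$.

Conversely, assume (1). The integer vector $v=Q(u+g-2^{b-1}\mathbf 1)$ has $\|v\|<\beta$ and $[v]=0$. So $v=0$, and $u$ is integral. ∎

The second lemma lets large amounts impose a linear structure on the coins.

**Lemma 2.** *Let $A$ be a $K\times\nu$ matrix of zeros and ones, and let $E$ be a positive integer. Put $H=K\cdot K!$ and $T_a=E(3H)^a$ for $1\le a\le\nu$. If a 0/1 matrix $A'$ and a real vector $z$ satisfy $\|AT-A'z\|\le E$, then $\operatorname{col}(A)\subseteq\operatorname{col}(A')$.*

*Proof.* By Cramer's rule, the left kernel of $A'$ has a basis of integer vectors of norm at most $K!$. If the inclusion fails, one of them, say $f$, has $f^\top A\ne0$. The entries of $f^\top A$ are integers of absolute value at most $H$. If the last nonzero one has index $a$, then
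$$|f^\top AT|\ge T_a-H\sum_{a'<a}T_{a'}\ge T_a/2>HE.$$
But $|f^\top AT|=|f^\top(AT-A'z)|\le HE$. ∎

Cramer's rule also shows that, if such an $A$ has independent columns, then
$$\|\zeta\|\le K!\,\|A\zeta\|\quad\text{for all }\zeta.\tag{2}$$

## 3 Two-Output Transactions

Most Bitcoin transactions have two outputs, a payment and its change [1]. A chain of them has layers $(x_i,S-x_i)$, and only the first value of each layer needs attention.

**Definition 2 (Generating set).** Given positive integers $x_1,\dots,x_k$, called *amounts*, and an integer $M$, decide whether some multiset of at most $M$ positive integers has every $x_i$ as a subset sum.

Take $S=(M+1)\max_ix_i+1$. The answer is yes exactly when the layers $(x_i,S-x_i)$ have a coin set of size at most $M+1$. Indeed, a generating multiset can be completed to total $S$ with one more coin, once its unused coins are discarded. Conversely, among at most $M+1$ coins of total $S$, one exceeds every $x_i$ and can be dropped.

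### Hardness of Two-Output Layers

**Theorem 1.** *Assuming ETH, no algorithm solves generating set with $k$ amounts, or layered merge avoidance with $k$ layers of two values, in time $2^{o(k^2)}L^{O(1)}$.*

We arrange a sparse system in a square matrix of side $O(\sqrt N)$. Its columns are stored in the *values* of some coins. Its rows appear in the *choice* of the coins that pay some amounts. Every row and every column is checked modulo its own prime, so one coin can carry unrelated coefficients for all the checks. The remaining difficulty is to divide by these primes with a constant number of coins per prime. Repeated doubling would lose a logarithmic factor, and we use the lines of a finite plane instead.

*Proof.* Fix a sparse system of size $N$.

**Step 1: a square arrangement.** Let $q=\lceil\sqrt N\rceil$, and let $s$ be the least power of two with $s\ge15q+11$.

Color the equations greedily, so that equations sharing a variable get different colors and no color is used more than $q$ times. An equation has at most 10 conflicts and at most $q$ colors are ever full, so $s$ colors suffice. Next color the variables, so that distinct variables occurring in equations of the same color get different colors. A variable has at most $15q$ conflicts, so $s$ colors suffice again.

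Place the occurrence of a variable of color $j$ in an equation of color $i$ in cell $(i,j)$ of an $s\times s$ matrix. Two occurrences in one cell have the same variable by the second coloring, and then the same equation by the first. So each cell holds at most one occurrence.

Each equation now lies within a row. Add equalities linking the occurrences of each variable; these lie within a column. The system is solvable if and only if some $Y\in\{0,1\}^{s\times s}$ satisfies all row and column equations. Each row and each column has at most $s$ equations.

**Step 2: congruences.** Choose distinct primes $p_1,\dots,p_{2s}$ in $(s^2,2s^2)$, with product $Q$. Let $d=\lceil2s/\log s\rceil$.

Write the equations of row $i$ in variables $X_{ij}$, and add the $s$ equations $X_{ij}+\bar X_{ij}=1$. By (P) with $h=\log s$, they are equivalent to a congruence between vectors in $\mathbb Z^d$:
$$\sum_j(X_{ij}a_{ij}+\bar X_{ij}\bar a_{ij})\equiv a_i\pmod{p_i}.\tag{3}$$
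Likewise, the equations of column $j$ become
$$\sum_iY_{ij}a'_{ij}\equiv a'_j\pmod{p_{s+j}}.\tag{4}$$

By the Chinese remainder theorem, choose vectors in $\mathbb Z\times\mathbb Z^d$, with entries in $[0,Q)$, that have the following residues for all $i,j\le s$.

| Vector | modulo $p_i$ | modulo $p_{s+j}$ |
|---|---|---|
| $c_{i'}$ | $(1,0)$ if $i'=i$, otherwise $(0,0)$ | $(0,a'_{i'j})$ |
| $e_{j'}$ | $(1,a_{ij'})$ | $(1,a'_j)$ if $j'=j$, otherwise $(2,0)$ |
| $\bar e_{j'}$ | $(0,\bar a_{ij'})$ | $(2,0)$ |

Define targets $t_i=(0,a_i)$ and $t_{s+j}=(1,0)$, also with entries in $[0,Q)$. For any 0/1 matrix $Y$, let
$$w_j=e_j-\sum_iY_{ij}c_i,\qquad\bar w_j=\bar e_j+\sum_iY_{ij}c_i.$$

*Claim.* $Y$ satisfies all row and column equations if and only if, for each $\ell\le2s$, some subfamily of $w_1,\bar w_1,\dots,w_s,\bar w_s$ sums to $t_\ell$ modulo $p_\ell$.

Modulo $p_i$ we have $w_j\equiv(1-Y_{ij},a_{ij})$ and $\bar w_j\equiv(Y_{ij},\bar a_{ij})$. Let $X_{ij},\bar X_{ij}$ indicate the members of a subfamily. It sums to $t_i$ exactly when (3) holds and
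$$\sum_j\big(X_{ij}(1-Y_{ij})+\bar X_{ij}Y_{ij}\big)\equiv0\pmod{p_i}.$$
This sum lies in $[0,2s]$, so all its terms must vanish. As (3) includes $\bar X_{ij}=1-X_{ij}$, this says that $X_{ij}=Y_{ij}$ for all $j$. A suitable subfamily therefore exists exactly when row $i$ of $Y$ satisfies its equations.

Modulo $p_{s+j}$, the first coordinate is 1 for $w_j$ and 2 for every other member. Since $p_{s+j}>4s$, the subfamily must be $\{w_j\}$. The other coordinates then say precisely (4). This proves the claim.

**Step 3: the small coins.** Put $\Lambda=s^2$ and append a last coordinate to each vector. It is $Q\Lambda^i$ for $c_i$, $Q\Lambda^{s+2j-1}$ for $e_j$, $Q\Lambda^{s+2j}$ for $\bar e_j$, and 0 for the targets. These are multiples of $Q$, so the claim still holds.

Use Lemma 1 with $D=d+2$, taking for $b$ the least multiple of $s$ with $2^{b-1}>10s^3Q\Lambda^{3s}$. Then $b=O(s\log s)$. The norm hypothesis holds whenever each $v^\ell$ is a subfamily sum minus $t_\ell$, because $w_j$ and $\bar w_j$ have norm at most $(s+1)Q\Lambda^{3s}$.

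Let $R=2^b$, and define
$$G=\{\beta^r2^{sa}:0\le r<D,\ 0\le a<b/s\},$$
$$C_i=R[c_i],\qquad W_j=R[w_j],\qquad\bar W_j=R[\bar w_j].$$
Write $\mathcal C$ for the set of the $C_i$ and $\mathcal W$ for the set of the $W_j$ and $\bar W_j$. The *small coins* are $Z=G\cup\mathcal C\cup\mathcal W$. They number $Db/s+3s=O(s)$. Only $\mathcal W$ depends on $Y$, and the sums $P_j=W_j+\bar W_j$ do not.

List the small coins in this order: $G$ increasing, then $C_1,\dots,C_s$, then $W_1,\bar W_1,\dots,W_s,\bar W_s$. Give each a *nominal size* $\tau$. For a coin of $G$ this is its value. For the others it is, in order, $U\Lambda,U\Lambda^2,\dots,U\Lambda^{3s}$, where $U=RQ\beta^{D-1}$.

Consecutive nominal sizes differ by a factor of at least $\Lambda$. For every $Y$, each coin equals $(1+O(1/\Lambda))\tau$, and the coins before it total $O(\tau/\Lambda)$. So each coin exceeds twice the sum of the earlier ones, which gives:

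> **(U)** A number has at most one representation as a combination of small coins with coefficients in $\{-1,0,1\}$.

Call $y\in\mathbb R^{3s}$ *admissible* for $Y$ if $y_1,\dots,y_{2s}$ are subset sums of $\mathcal W$ and $y_{2s+1},\dots,y_{3s}$ are subset sums of $G$. As the latter vary, $\sum_{i=0}^{s-1}2^iy_{2s+1+i}$ ranges over exactly the numbers $[g]$ in (1). Define
$$\varphi(y)=\sum_{\ell=1}^{2s}\frac{y_\ell}{p_\ell}+R\sum_{i=0}^{s-1}2^iy_{2s+1+i},\qquad y^0=\big(R[t_1],\dots,R[t_{2s}],\kappa,0,\dots,0\big).$$
The equation $\varphi(y-y^0)=0$ is (1) multiplied by $R$. By the claim and Lemma 1:

> **(∗)** The sparse system is solvable if and only if $\varphi(y-y^0)=0$ for some $Y$ and some $y$ admissible for $Y$.

**Step 4: expressing $\varphi$ with zeros and ones.** We construct a 0/1 matrix $A$ with $K=O(s)$ nonzero rows and $\nu$ independent columns, such that
$$(y,0,\dots,0)\in\operatorname{col}(A)\iff\varphi(y)=0\qquad(y\in\mathbb R^{3s}).\tag{5}$$

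First consider $m=O(s)$ real unknowns $u_i$ and integers $0\le\alpha_i\le2s^2$. We show how to define all the products $\alpha_iu_i$ by $O(s)$ further unknowns and homogeneous equations with coefficients in $\{-1,0,1\}$.

Choose a prime $\pi=O(\sqrt s)$ with $\pi^2\ge\max(m,s)$. Place the $u_i$ at distinct points of the plane $\mathbb F_\pi^2$, and zero at the other points. Introduce one unknown for the sum along each of the $\pi^2+\pi$ lines. If $\alpha_i\le\pi$, choose $\alpha_i$ lines through the point of $u_i$. They meet nowhere else, so
$$\alpha_iu_i=\sum(\text{chosen line sums})-\sum(u_{i'}\text{ on a chosen line},\ i'\ne i).$$
This is one equation of the required form. In general $\alpha_i<\pi^5$. We then apply the construction a constant number of times, to obtain $\pi u_i,\dots,\pi^4u_i$ and to multiply by the base-$\pi$ digits of $\alpha_i$. Adding the results gives $\alpha_iu_i$.

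Now $\varphi(y)=0$ holds exactly when there are real $u_\ell$ and $\gamma_i$ with
$$p_\ell u_\ell=y_\ell\quad(\ell\le2s),\qquad\gamma_{s-1}=y_{3s},$$
$$\gamma_i=2\gamma_{i+1}+y_{2s+1+i}\quad(0\le i<s-1),\qquad\sum_\ell u_\ell+R\gamma_0=0.$$
The number $R=2^b$ is a product of $O(s)$ integers that are at most $s$. So $R\gamma_0$ is reached by a chain of $O(s)$ unknowns, each such a multiple of the previous one. Altogether there are $O(s)$ products, and we define all of them at once using the plane. For every unknown $v$, add an unknown $\bar v$ with $v+\bar v=0$, and replace each term $-v$ by $\bar v$.

We now have a homogeneous 0/1 system with $O(s)$ unknowns and equations, whose solutions project onto $\ker\varphi$. Form a matrix whose first $3s$ rows select the unknowns $y_\ell$ and whose other rows are these equations. It satisfies (5). Keeping only a basis of its columns preserves (5) and creates no zero row. This is $A$.

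**Step 5: the amounts.** Let $M=|Z|+\nu=O(s)$, and let $\tau^*$ be the largest nominal size. Pad $y^0$ with zeros to length $K$. Put $F_\ell=\mathcal W$ for $\ell\le2s$, $F_\ell=G$ for $2s<\ell\le3s$, and $F_\ell=\emptyset$ for $3s<\ell\le K$.

Let $\hat A$ be $A$ with every row written twice. Take $T$ from Lemma 2, applied to $\hat A$ with
$$E=K!\big(\|y^0\|+(2M+2)\tau^*\big).$$
The instance has the following amounts.

- **(a)** For each $z\in G\cup\mathcal C$: the amount $z$, and $z$ plus all coins before it.
- **(b)** For each $W_j$: the amounts $R[e_j]$ and $R[e_j]+\sigma(G)+\sum_{j'<j}P_{j'}$.
- **(c)** For each $\bar W_j$: the amount $P_j$, then $P_j$ plus all coins before $W_j$, and then $R[\bar e_j]+\sigma(\mathcal C)$.
- **(d)** For each row $\ell$ of $A$: the amounts $x_\ell=(AT)_\ell+y^0_\ell$ and $x_\ell+\sigma(Z\setminus F_\ell)$.

None of these depends on $Y$. They are positive, they can be computed in polynomial time, and there are $k=O(s)=O(\sqrt N)$ of them.

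**Step 6: from a solution to coins.** Take $Y$ and $y$ as in (∗), and pad $y$ with zeros. The small coins pay the amounts (a), (b) and (c), since
$$R[e_j]=W_j+\sum_iY_{ij}C_i,\qquad R[\bar e_j]+\sigma(\mathcal C)=\bar W_j+\sum_i(1-Y_{ij})C_i.\tag{6}$$

By (5), $y-y^0=A\zeta$ for some $\zeta$, and $\|\zeta\|\le E$ by (2). Add the $\nu$ positive coins $T_a-\zeta_a$. As $A(T-\zeta)+y=x$ and $y_\ell$ uses only coins of $F_\ell$, the amounts (d) are paid too.

The new coins are rational. Their denominators divide the absolute value $\Delta$ of any fixed nonzero $\nu\times\nu$ minor of $A$. Our final instance multiplies all amounts by $\Delta$, and so has an integer solution. The converse below allows real coins, so it may ignore this scaling.

**Step 7: from coins to a solution.** Suppose that at most $M$ positive real coins pay all the amounts, and fix one way of paying each.

The amounts attached to a small coin of nominal size $\tau$ lie in $[\tau/2,2\tau]$. So some coin lies in the *window* $[\tau/(2M),2\tau]$. These $|Z|$ windows are disjoint, since $\Lambda>4M$.

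Call a coin *large* if it exceeds $2\tau^*$. Let $A'$ record which large coins are used for the amounts (d). The other coins total at most $2M\tau^*$, and $\sigma(Z)\le2\tau^*$. Lemma 2 therefore gives $\operatorname{col}(\hat A)\subseteq\operatorname{col}(A')$, so there are at least $\nu$ large coins.

This exhausts the budget. There is exactly one coin in each window, there are exactly $\nu$ large coins, and there are no others. Moreover, $\operatorname{col}(A')=\operatorname{col}(\hat A)$.

We show by induction along the windows that their coins are the small coins of some matrix $Y$. Let $z$ be the coin in the current window. The attached amounts are too small to use a later coin and too large to be paid by earlier coins alone. So each of them uses $z$, and (U) applies to their differences.

- In case (a), the difference is the sum of all earlier coins. Hence the first amount is paid by $z$ alone.
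- In case (b), the difference is the sum of the earlier coins outside $\mathcal C$. Hence the first amount is paid by $z$ and a subset of $\mathcal C$. Let column $j$ of $Y$ indicate that subset. Then $z=W_j$.
- In case (c), comparing the first two amounts shows that the first uses no coin before $W_j$. By (6), the first amount minus the third is $W_j-\sum_i(1-Y_{ij})C_i$, so the first does use $W_j$. Hence $z=P_j-W_j=\bar W_j$.

Finally, $A'$ has equal rows wherever $\hat A$ does, since their column spaces agree. So the two amounts (d) of row $\ell$ use the same large coins. By (U), the small coins used for $x_\ell$ lie in $F_\ell$. Let $y_\ell$ be their sum. The first $3s$ entries of $y$ are admissible for $Y$, and the rest are zero.

Since $x-y\in\operatorname{col}(A)$, we have $y-y^0\in\operatorname{col}(A)$. By (5) and (∗), the sparse system is solvable.

An algorithm with running time $2^{o(k^2)}L^{O(1)}$ would thus decide sparse systems in time $2^{o(N)}$, contrary to ETH. ∎

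The coins built in Step 6 are distinct. The theorem therefore also holds for the formulation in [4], which asks for a set.

**Corollary 1.** *Assuming ETH, minimum flow decomposition on acyclic multigraphs with $m$ edges has no $2^{o(m^2)}L^{O(1)}$ algorithm, even on a path in which every edge is doubled.*

*Proof.* Give the $i$-th pair of parallel edges the flows $x_i$ and $S-x_i$. A multiset is a coin set exactly when it is the multiset of weights of a path decomposition, and $m=2k$. ∎

This is tight: $m$ paths always suffice, so the algorithm of [6] takes time $2^{O(m^2)}L^{O(1)}$.

## 4 Two Consecutive Transactions

We turn to the opposite case, in which transactions have many outputs but there are only two transactions. An instance then has three layers.

### Hardness of Three Layers

**Theorem 2.** *Assuming ETH, no algorithm solves layered merge avoidance with three layers of at most $n$ values in time $2^{o(n\log n)}L^{O(1)}$.*

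Here each small coin encodes $\Theta(\log N)$ variables, through the value of the middle layer that it joins. The outer layers attach a multiplier to each of those values.

*Proof.* Fix a sparse system of size $N$, and let $h=\lfloor(\log N)/2\rfloor$.

**Step 1: one weighted sum.** Color the variables greedily with colors $1,\dots,13$, so that the variables of each equation have different colors. Divide the color classes into $O(N/h)$ groups of at most $h$ variables, and number the positions within each group. Let $\chi_u$ be the color of group $u$, and let $\xi_u\in\{0,1\}^h$ be its assignment.

The *type* of an equation maps each color to the position of the equation's variable of that color, or to 1 if it has none. Divide the equations into $m\le2h^{13}$ batches, so that batch $\ell$ has at most $\lceil N/h^{13}\rceil$ equations, all of one type $\theta_\ell$. Choose distinct primes $p_\ell\in(4^h,2\cdot4^h)$, with product $Q$.

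Batch $\ell$ involves only position $\theta_\ell(\chi_u)$ of group $u$. By (P) and the Chinese remainder theorem, there are vectors $c_u,t_\ell$ of length $d=O(N/h^{14})$, with entries in $[0,Q)$, such that batch $\ell$ holds exactly when
$$v^\ell:=\sum_u\xi_u(\theta_\ell(\chi_u))\,c_u-t_\ell\equiv0\pmod{p_\ell}.$$
Append a last coordinate, equal to $QN^{2\chi_u}$ for $c_u$ and to 0 for $t_\ell$.

Use Lemma 1 with $D=d+1$, taking for $b$ the least multiple of $h$ with $2^{b-1}>m(N+1)QN^{26}$. Then $b=O(h^{14})$. Let $R=2^b$. We define pools of *items*, each pool with a set of *multipliers*.

- Pool 0 consists of the numbers $\beta^r2^{ha}$ with $0\le r<D$ and $0\le a<b/h$. Its multipliers are $\mathcal A_0=\{RQ\lambda:0\le\lambda<2^h\}$.
- For $1\le\chi\le13$, pool $\chi$ has one item $R[c_u]$ for each group $u$ of color $\chi$. Its multipliers are $\mathcal A_\chi=\{\sum_\ell\xi(\theta_\ell(\chi))\,Q/p_\ell:\xi\in\{0,1\}^h\}$.

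Multiply (1) by $RQ$. The system is solvable if and only if every item $x$ can be given a multiplier $\lambda_x$ of its pool so that
$$\sum_x\lambda_xx=t,\qquad\text{where }t=RQ\kappa+R\sum_\ell\frac Q{p_\ell}[t_\ell].\tag{7}$$

There are $O(N/h)$ items. Each $\mathcal A_\chi$ contains zero and a positive number, and consists of at most $\sqrt N$ numbers of $O(h^{14})$ bits.

With $U=RQ\beta^{D-1}$, pool 0 totals less than $U$, and the items of pool $\chi\ge1$ lie in $[UN^{2\chi},2UN^{2\chi}]$. So every item exceeds the total of all lower pools.

**Step 2: enforcing the multipliers.** Let $\mathcal A_*$ be the closure of $\bigcup_\chi\mathcal A_\chi$ under the following rule. With $a\ge2$, include $a'$ and $a''$, where $(a',a'')=(a/2,a/2)$ for even $a$ and $(a-1,1)$ for odd $a$. Then $|\mathcal A_*|=O(\sqrt N\,h^{14})$.

A *slot* is a pair $(\chi,a)$ with $\chi\in\{0,\dots,13,*\}$ and $a\in\mathcal A_\chi$. We call $\chi$ its class and write $\langle\chi,a\rangle$ for its unit vector. The *relations* are the vectors
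$$\langle\chi,a\rangle-\langle\chi,0\rangle+\langle*,0\rangle-\langle*,a\rangle\qquad(\chi\ne*,\ a\in\mathcal A_\chi,\ a\ne0),$$
$$\langle*,a\rangle-\langle*,a'\rangle+\langle*,0\rangle-\langle*,a''\rangle\qquad(a\in\mathcal A_*,\ a\ge2).$$
Every slot occurs in a relation. Every relation, viewed as a vector $y$ indexed by the slots, satisfies
$$\sum_ay(\chi,a)=0\ \text{ for each class }\chi,\qquad\sum_{\chi,a}a\,y(\chi,a)=0.\tag{8}$$

Conversely, let $y$ satisfy (8). Subtract multiples of the relations to clear the entries at their first terms, using the first kind and then the second kind in decreasing order of $a$. What remains is supported on the slots with $a=0$ and on $(*,1)$, so it vanishes by (8). This elimination is triangular with unit pivots. The relations are therefore a basis of the solutions of (8), and integer solutions are integer combinations of them.

Define a 0/1 matrix $A$ with four columns for each relation, one for each of its terms, numbered 1 to 4. Its rows come in three layers.

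- Layer 1 has two rows for each relation, with ones in its columns $\{1,2\}$ and $\{3,4\}$.
- Layer 2 has one row for each slot, with ones at all terms that name the slot.
- Layer 3 has two rows for each relation, with ones in its columns $\{2,3\}$ and $\{4,1\}$.

Let $A$ have $K$ rows and $\nu$ columns. Both numbers are $O(\sqrt N\,h^{14})$.

The vector $A\zeta$ vanishes on layers 1 and 3 exactly when $\zeta$ has the form $(\mu,-\mu,\mu,-\mu)$ on each relation. Its part in layer 2 is then the combination of the relations with these coefficients $\mu$. So $A$ has independent columns, and a vector supported on layer 2 belongs to $\operatorname{col}(A)$ exactly when it satisfies (8). If such a vector is integral, so is its preimage.

**Step 3: the instance.** Let $B$ be the total of all items, and let $M$ be their number plus $\nu$. Define $y^0$ by
$$y^0(\chi,0)=\sigma(\text{pool }\chi)\quad(\chi\ne*),\qquad y^0(*,1)=t,\qquad y^0(*,0)=-t,$$
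with zeros on all other rows. Take $T$ from Lemma 2 with $E=K!\,(t+(M+2)B)$.

The values of each layer are its entries of $AT+y^0$. Layers 1 and 3 also list every item as a value. All values are positive, and each layer sums to $B+\sum_aT_a$. The instance is computable in polynomial time and has $n=O(N/\log N)$.

Suppose that (7) holds. Put each item $x$ of pool $\chi$ into slot $(\chi,\lambda_x)$, and let $y$ list the totals of the slots, with zeros on layers 1 and 3. Then $y-y^0$ satisfies (8). So it equals $A\zeta$ for an integer vector $\zeta$, and $\|\zeta\|\le E$ by (2). The items and the numbers $T_a-\zeta_a$ form a coin set of size $M$.

Conversely, take a coin set of size at most $M$. The items listed in layer 1 need at least one coin each, and those coins are at most $B$. Let $A'$ record the use of the coins larger than $B$ in the values $AT+y^0$. By Lemma 2, $\operatorname{col}(A)\subseteq\operatorname{col}(A')$, so there are at least $\nu$ such coins. This exhausts the budget. Hence the coins of value at most $B$ are exactly the items, and $\operatorname{col}(A')=\operatorname{col}(A)$.

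In layers 1 and 3, the listed items have total $B$ and so use all of these coins. Let $y$ be their contribution to the rows of $A$. Then $y-y^0$ is supported on layer 2 and belongs to $\operatorname{col}(A)$, so it satisfies (8).

It follows that the slots of class $*$ receive no item, and that the slots of any other class $\chi$ receive items of total $\sigma(\text{pool }\chi)$. Every item exceeds the total of all lower pools. So class 0 receives exactly pool 0, and by induction class $\chi$ receives exactly pool $\chi$. The last equation of (8) is now (7), and the sparse system is solvable.

Since $n\log n=O(N)$, the theorem follows. ∎

***Discussion.*** Both reductions use amounts with polynomially many bits, far more than any deployed currency allows. They limit exact algorithms whose running time is polynomial in the length of the amounts. They do not exclude algorithms that exploit small amounts, such as the dynamic program for partition mentioned in [1], or approximation algorithms. Between our two cases, exhaustive search takes time $n^{O(k^2n)}L^{O(1)}$. We have not determined whether this is optimal for all $k\ge3$ and $n\ge2$.
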